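# Computing generalized open-loop Nash equilibria of scalar two-player linear-quadratic difference games with coupled constraints is PPAD-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohapatra and Reddy compute generalized open-loop Nash equilibria of constrained linear-quadratic difference games from a linear complementarity problem whose size grows with the horizon. In this note, we show that the difficulty of this problem persists in the smallest dimensions. Computing an exact equilibrium is PPAD-complete for two players, a scalar state and one scalar input per player. The dynamics are an integrator, the inputs are bounded, and the only coupled constraint bounds the sum of two consecutive states. Each cost is strictly convex in the player's own strategy, and all the Riccati conditions of Mohapatra and Reddy hold. The horizon is part of the input. The hard games have time-varying data of polynomial bit length, with state weights of both signs.

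## I. Introduction

Under standard regularity conditions, the open-loop Nash equilibrium of an unconstrained linear-quadratic (LQ) difference game follows from one backward Riccati recursion. Inequality constraints add complementarity conditions to this recursion. Extending [2], Mohapatra and Reddy [1] characterized the generalized open-loop Nash equilibria (GOLNE) of games with coupled affine constraints, and obtained them from a linear complementarity problem (LCP). Later work treats infinite horizons [3] and gives solvers for monotone games [4]. The assumptions of [1] do not include monotonicity. Still, the stages of a dynamic game interact only through the state and the co-states, so one may hope for an efficient method when these have small dimension.

Equilibrium computation is commonly measured against the class PPAD [5], whose complete problems are believed to have no polynomial-time algorithm. Hardness is known for bimatrix games [6] and for static games with coupled constraints [7], in both cases with unbounded dimension. The closest result for problems with a chain structure is due to Deligkas, Fearnley and Savani [8]. They prove PPAD-hardness for polymatrix games on a path with at most 400 actions per player, by laying a two-dimensional fixed-point problem [9] along the path. Several chains with scalar links, on the other hand, are solvable in polynomial time. Examples are two-action games on paths [10] and LCPs with Hessenberg P-matrices [11]. We know of no published hardness result for the games of [1] with fixed dimensions.

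#### Contributions

We consider two-player games with a scalar state, scalar inputs and time-varying rational data that satisfy all the assumptions of [1].

1. In Theorem 1, we show that the equilibrium conditions of such games, read backward in time, can execute programs on three real registers. The coupled constraint supplies an instruction with three branches, which we call a fold.
2. In Theorem 2, we turn the defining problem of PPAD into a locally computable sequence of terms, linked by the cancellation laws that the branches of a fold obey.
3. In Theorem 3, we prove that computing an exact GOLNE is PPAD-complete. The reduction works for every GOLNE, including those in which the players have different multipliers for the shared constraint.

#### Novelty and differences with previous literature

The reduction in [8] transports a point of the plane along the chain. A scalar state carries only one number forward in time, and the equilibrium conditions end in one scalar equation. Our hardness comes instead from the branching of the backward recursion. Each fold can only create or cancel two adjacent branches, and the main step is to show that nested operations of this kind capture all of PPAD.

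Several ingredients are classical. The cancellation laws are Maltsev's identities [12]. Our product term is an explicit variant of the fact that Maltsev and near-unanimity terms together give a majority term [13], [14]. Double counting with balanced formulas follows Buss [15]. The register programs use uncomputation [16], registers with unknown contents [17], and stacks stored in digits [18].

Section II defines the games. Section III contains the necessary conditions, the two constructions and the main result. Section IV illustrates the geometry, and Section V concludes.

#### Notation

The projection onto $[-h,h]$ is $\operatorname{sat}_h$. The normal cone $\mathcal N_r(a)$ is $\{0\}$ if $|a|<r$, is $\pm[0,\infty)$ if $a=\pm r$, and is empty otherwise. Distances are taken in the maximum norm. A dyadic interval is a set of integers $\{i2^k,\dots,(i+1)2^k-1\}$. Rational numbers are written in binary.

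## II. Scalar dynamic game with a coupled constraint

Players $i=1,2$ choose $u^i_k\in\mathbb R$ for $k=0,\dots,K-1$, subject to

$$x_{k+1}=x_k+u^1_k+u^2_k,\qquad x_0=0, \tag{1a}$$

$$|u^i_k|\le h^i_k,\qquad |x_k+x_{k+1}|\le r_k. \tag{1b}$$

Player $i$ minimizes

$$J^i=\sum_{k=0}^{K}\big(\tfrac12Q^i_kx_k^2+p^i_kx_k\big)+\tfrac12\sum_{k=0}^{K-1}R^i_k(u^i_k)^2. \tag{1c}$$

A GOLNE is a profile satisfying (1a)–(1b) at which neither player can lower their cost by a unilateral change that preserves these constraints.

**Assumption 1.** The data are rational, and the following hold for all $i$ and $k$.

(i) The numbers $h^i_k$, $r_k$ and $R^i_k$ are positive.

(ii) The recursion $E^i_K=Q^i_K$, $E^i_k=Q^i_k+R^i_kE^i_{k+1}/Y^i_k$ has $Y^i_k:=R^i_k+E^i_{k+1}>0$.

(iii) The recursion $P^i_K=Q^i_K$, $P^i_k=Q^i_k+P^i_{k+1}/\Lambda_k$ has $\Lambda_k:=1+\sum_jP^j_{k+1}/R^j_k\ne0$.

Assign to each player their own input bounds and the shared constraint $|2x_k+u^1_k+u^2_k|\le r_k$. Items (i)–(iii) then give Assumptions 1–3 of [1], together with the positivity of $Y^i_k$ required there. In particular, $J^i$ is strictly convex in player $i$'s strategy and a GOLNE exists [1, Lemma 1]. The zero profile is strictly feasible.

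We reduce from the PPAD-complete problem End-of-Line [5]. An instance is a loopless directed graph on $V=\{0,\dots,2^\ell-1\}$ with in- and out-degrees at most one, given by circuits that compute neighbors. Vertex $0$ has an outgoing edge and no incoming edge. The task is to find an *end*, that is, a vertex $v\neq0$ with exactly one incident edge.

## III. Complexity of generalized open-loop Nash equilibria

### A. Necessary conditions

Each player faces linear constraints, so the Karush–Kuhn–Tucker conditions are necessary. Every GOLNE therefore has co-states $\lambda^i_k$ and multipliers $\nu^i_k$ with

$$u^i_k=-\operatorname{sat}_{h^i_k}\!\big((\lambda^i_{k+1}+\nu^i_k)/R^i_k\big),\qquad \nu^i_k\in\mathcal N_{r_k}(x_k+x_{k+1}), \tag{2a}$$

$$\lambda^i_k=\lambda^i_{k+1}+2\nu^i_k+Q^i_kx_k+p^i_k,\qquad \lambda^i_K=Q^i_Kx_K+p^i_K. \tag{2b}$$

We read (2) backward in time, starting from $(x,\lambda^1,\lambda^2)=(x_K,0,0)$ and $E^1=E^2=0$. Two operations occur.

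- A *cost move* adds $Q^ix+p^i$ to $\lambda^i$ and $Q^i$ to $E^i$. Consecutive cost moves merge into one.
- A *stage* subtracts $u^1+u^2$ from $x$, adds $2\nu^i$ to $\lambda^i$, and replaces $E^i$ by $R^iE^i/(R^i+E^i)$.

The process must finish with $x=0$.

### B. Programs executed by a game

A *program* is a list of instructions on three real registers $z=(x,s,c)$. There are three kinds of instruction.

- A *rescaling* multiplies one register by a positive rational.
- A *shear* is $z_a\mathrel{+}=\phi(z_b)$, with $a\ne b$ and $\phi$ bounded, continuous and piecewise affine. It is *explicit* if the rational pieces of $\phi$ are listed. It is *succinct* if $\phi$ has bounded support and interpolates values on a grid $2^{-l}\mathbb Z$ that a given Boolean circuit computes in binary.
- A *fold* maps $(x,s,c)$ to $(x+c+\nu,\,s,\,c+2\nu)$, for any $\nu\in\mathcal N_1(2x+c+\nu)$.

In a fold, put $\xi=2x+c$ and $q=\xi+\nu$. Then $q$ is the sum of the old and new values of $x$. The three branches are

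$$q=-1\ \text{ with }\ \xi\ge-1,\qquad q=\xi\in[-1,1],\qquad q=1\ \text{ with }\ \xi\le1. \tag{3}$$

**Definition 1.** A *$\delta$-run with input $\theta$* of a program of length $m$ is a sequence $z^0=(\theta,0,0),z^1,\dots,z^m$ in which each pair $(z^{l-1},z^l)$ is within $\delta$ of the graph of instruction $l$, and $z^m$ has $x=0$.

**Proposition 1.** *Given a program whose shears are explicit and a rational $\delta>0$, one can construct in polynomial time a game (1) satisfying Assumption 1 in which every GOLNE yields a $\delta$-run with input $x_K$.*

*Proof.* Treat each rescaling as a change of units for the later instructions, and reduce $\delta$ accordingly. Shears remain shears. Folds take the form

$$(x,s,c)\mapsto(x+\gamma c+\nu,\ s,\ c+2\nu/\gamma),\qquad \nu\in\mathcal N_r(2x+\gamma c+\nu), \tag{4}$$

with $\gamma,r>0$. We identify $(s,c)$ with $(\lambda^1,\lambda^2)$ and use three blocks, each starting and finishing with $E^1=E^2=0$. The players may be exchanged in each block. Error estimates refer to bounded register values and a small $\varepsilon>0$, which is chosen last. In Blocks A and B, $r_k$ will be so large that $\nu^i_k=0$.

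*Block A: $x\mathrel{+}=\gamma\operatorname{sat}_h(\lambda^1+p)$, for $\gamma>0$.* Add $p$ to $\lambda^1$. Use a stage with $(R^1,h^1)=(1/\gamma,\gamma h)$ and $(R^2,h^2)=(1,\varepsilon)$, and subtract $p$ again. The error is at most $\varepsilon$.

*Block B: $\lambda^2\mathrel{+}=\gamma v$, where $v=\operatorname{sat}_h(\lambda^1+Qx+p)$ and $\gamma,Q$ have any signs.* Add $Qx+p$ to $\lambda^1$ and $-\gamma x/\varepsilon$ to $\lambda^2$. Use a stage with
$$(R^1,h^1)=(\varepsilon^{-1},\varepsilon h),\qquad (R^2,h^2)=(\varepsilon^{-3},\varepsilon^3).$$
Both $Y^i$ are positive for small $\varepsilon$. After the stage,
$$x'=x+\varepsilon v+O(\varepsilon^3),\qquad E^1=\frac{Q}{1+\varepsilon Q},\qquad E^2=-\frac{\gamma/\varepsilon}{1-\gamma\varepsilon^2}.$$
Subtract $E^1x'+p$ from $\lambda^1$ and $E^2x'$ from $\lambda^2$, which resets both $E^i$ to zero. The net change of $(x,\lambda^1,\lambda^2)$ is $(0,0,\gamma v)+O(\varepsilon)$.

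With $Q=p=0$ and large $h$, Block B gives the elementary linear maps of $(\lambda^1,\lambda^2)$, and hence every rational linear map of determinant one. Conjugating Block A by $\lambda\mapsto-\lambda$ removes the restriction $\gamma>0$. For large $Q$, Block B also reads $x$ alone, since
$$Q^{-1}\operatorname{sat}_{Qh}(\lambda^1+Qx+Qp)=\operatorname{sat}_h(x+p+\lambda^1/Q).$$
Large $|p|$ gives the addition of constants. Every explicit $\phi$ is a constant plus a sum of functions $\gamma\operatorname{sat}_h(\cdot+p)$, so all explicit shears are available.

*Block C: the fold (4).* For large $\omega$, first map $(s,c)$ to $(\lambda^1,\lambda^2)=(\omega s,\ c/\omega-\omega s)$. This map has determinant one. Use a stage with $R^1=R^2=1/(\gamma\omega)$, $r_k=r$ and large input bounds. Then undo the linear map.

If the input bounds are inactive, (2) gives the $x$- and $c$-components of (4), with $\nu=\gamma\omega(\nu^1+\nu^2)$. The multipliers $\nu^1,\nu^2$ cannot have opposite signs. Hence, however they are split, $s$ changes by at most
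$$2|\nu^1|/\omega\le 2|\nu|/(\gamma\omega^2).$$
To see that the bounds are inactive, suppose that all states lie in $[-X,X]$. If $\nu^1,\nu^2\ge0$, then $u^i\le\gamma\omega|\lambda^i|$ and $|u^1+u^2|\le2X$. Thus $|u^i|\le2X+\gamma\omega\max_j|\lambda^j|$. The other sign is symmetric, and we take $h^i_k$ larger than this quantity.

*Choice of parameters.* Let $X$ be one plus the sum of the amplitudes $\gamma h$ of all Blocks A and the widths $r$ of all folds. It depends only on the program. A fold stage gives $|x_{k+1}|\le|x_k|+r$, and a Block B moves $x$ by at most $\varepsilon h+\varepsilon^3$. So for small $\varepsilon$, every feasible trajectory has $|x_k|\le X$. Put $r_k=2X+1$ in Blocks A and B.

Shears are bounded, and (4) has $|\nu|\le2X+\gamma|c|$. As long as the errors are at most one, the registers between instructions therefore have a bound that depends only on the program. Choose the large auxiliary parameters from this bound and $\delta$, and then choose $\varepsilon$. Induction along the program shows that every instruction is followed within $\delta$. All parameters have polynomial bit length.

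Items (i) and (ii) of Assumption 1 hold by construction. To obtain (iii), compute $P^i_k$ while building the game backward. These numbers have polynomial bit length, because $(1,P^1_k,P^2_k)$ obeys a linear recursion up to scale. Whenever $\Lambda_k=0$, multiply both $R^i_k$ by $1+\varepsilon$ before computing the reset that follows. This gives $\Lambda_k=\varepsilon/(1+\varepsilon)$ and adds only $O(\varepsilon)$ to the errors. ∎

Next we allow succinct shears, although there is no spare register in which to evaluate them.

**Lemma 1.** *Given a succinct shear and $B\ge1$, one can construct in polynomial time a composition of explicit shears and rescalings that equals it on $[-B,B]^3$. The composition moves every point of $\mathbb R^3$ by at most $D$, where $D$ is computable in polynomial time and independent of $B$.*

*Proof.* Number the registers so that the shear is $z_2\mathrel{+}=\phi(z_1)$. Split the grid by residues modulo four, and split the values by sign and binary digit. This writes $\phi$ as a sum of polynomially many functions which, after an increasing affine change of $z_1$, have the form
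$$\pm\gamma\sum_{i=0}^{2^l-1}\pi(i)\operatorname{hat}(z_1-i),\qquad \operatorname{hat}(a)=\max(0,1-4|a|).$$
Here $\gamma>0$ and $\pi$ is a Boolean circuit. Enlarge $B$ by the sum of the coefficients $\gamma$, and treat one summand at a time. Measuring $z_2,z_3$ in units of $B$, we may assume $|z_2|,|z_3|\le1$ and replace $\gamma$ by $\kappa=\gamma/B\le1$.

A register with value $\zeta+\sum_{k=1}^{n}b_k10^k$, where $|\zeta|\le2$, stores a stack of bits $b_k$. For known $n$, the possible values of the top two bits correspond to disjoint intervals. One explicit shear can therefore push functions of these bits onto another register, and a second shear can remove bits that were copied. With two stacks we can thus move bits, exchange neighbors and insert the NAND of two neighbors. This evaluates any circuit and leaves both remainders $\zeta$ intact.

Define a composition $H$ of explicit shears as follows.

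1. Add to $z_3$ a nonnegative function of $z_1$ that is $0$ on $[-\frac14,2^l-\frac34]$ and $3$ outside $[-\frac13,2^l-\frac23]$.
2. For $k=l-1,\dots,0$, add to $z_3$ a nonnegative function of $z_1$ that is $3$ on the gap $(2^k-\frac23,2^k-\frac13)$ and $0$ outside $(2^k-\frac34,2^k-\frac14)$. Push onto $z_2$ the bit that is $0$ to the left of the gap and $1$ to its right, interpolating across the gap. Subtract from $z_1$ the top bit of $z_2$ times $2^k$.
3. Use $z_1,z_2$ as stacks to evaluate $\pi$ on the extracted bits. Leave $1-\pi$ as the only bit on $z_1$.

Let $|z_2|\le2$ and $|z_3|\le1$. If $z_1=i+\vartheta$ with $0\le i<2^l$ and $|\vartheta|\le\frac13$, then

$$H(z)=\big(\vartheta+10(1-\pi(i)),\ z_2+\alpha(i),\ z_3+\beta(z_1)\big) \tag{5}$$

for some functions $\alpha,\beta$, where $\beta(z_1)=0$ if $|\vartheta|\le\frac14$. Every other $z_1$ is out of range in step 1 or meets a gap in step 2. In that case the third coordinate of $H(z)$ is at least $2$.

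Let $G$ be the map
$$z_2\mathrel{+}=\pm\big[\operatorname{sat}_2(z_3+\kappa\operatorname{hat}(z_1))-\operatorname{sat}_2(z_3)\big],$$
which is a composition of four explicit shears. It fixes $H(z)$ unless (5) holds with $|\vartheta|<\frac14$ and $\pi(i)=1$. In that case it adds $\pm\kappa\operatorname{hat}(\vartheta)$ to the second coordinate. By (5), $H^{-1}GH$ is the required shear for $|z_2|,|z_3|\le1$.

On all of $\mathbb R^3$, this map moves points by at most $\kappa\operatorname{Lip}(H^{-1})$. Since $H$ does not depend on $B$ and $\kappa=\gamma/B$, the displacement in the original units has a bound independent of $B$. ∎

**Theorem 1.** *Proposition 1 holds for programs with both explicit and succinct shears.*

*Proof.* Assume $\delta\le1$. Replace each succinct shear by its composition from Lemma 1. Apply Proposition 1 with a tolerance so small that each composition is followed within $\delta$. Polynomially many bits suffice, because the Lipschitz constants have polynomial bit length.

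Observe the resulting run at the boundaries of the $m$ original instructions. Consecutive points $z,z'$ satisfy
$$|x|\le C_0(1+|x'|),\qquad \|z'\|\le C_0(1+\|z\|),$$
with $C_0\geq1$ independent of $B$. For folds, the first inequality follows from $|q|\le1$. The last point has $x=0$, so $|\theta|\le(2C_0)^m$, and all observed points have norm at most $(2C_0)^{2m}$. With $B=(2C_0)^{2m}$, they form a $\delta$-run of the original program. ∎

We will also need to add functions of two registers.

**Lemma 2.** *Let $F:\mathbb R^2\to[-M,M]$ be computable in polynomial time, with a given Lipschitz constant. Given $B,\delta>0$, one can construct in polynomial time twelve succinct shears whose composition is $z_3\mathrel{+}=W(z_1,z_2)$, where $|W|\le2M$ everywhere and $|W-F|\le\delta$ on $[-B,B]^2$.*

*Proof.* Take $B$ to be an integer. Choose small powers of two $\rho,\kappa$ with $\kappa M\le\rho/4$, and divide $[-B-1,B+1]$ into intervals $I_i=[i\rho,(i+1)\rho]$. For $e=0,1$, choose succinct functions with the following properties.

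- $\psi_e$ is $1$-Lipschitz. It has slope $1$ on $I_i$ for $i\equiv e\pmod 2$, and slope $0$ on the other $I_i$.
- $A_e$ equals $3Bi$ within distance $\rho/4$ of $I_i$, for $i\equiv e\pmod 2$.
- $|G|\le\kappa M$, and $G(3Bi+a)$ is within $\kappa\rho$ of $\kappa F(i\rho,a)$ for $|a|\le B$.

Put
$$W=\kappa^{-1}\sum_{e=0}^1\Big[\psi_e\big(z_1+G(z_2+A_e(z_1))\big)-\psi_e(z_1)\Big].$$
Each summand takes six shears, two of which restore $z_1$ and $z_2$. The Lipschitz bound on $\psi_e$ gives $|W|\le2M$.

Now let $(z_1,z_2)\in[-B,B]^2$. If $z_1$ is within $\rho/4$ of an interval of parity $e$, the value of $G$ in summand $e$ is within $\kappa\rho(1+2\operatorname{Lip}F)$ of $\kappa F(z_1,z_2)$. Otherwise $\psi_e$ is constant within $\rho/4$ of $z_1$, and replacing that value by $\kappa F$ changes nothing. Since $\psi_0+\psi_1$ has slope one, $|W-F|\le2\rho(1+2\operatorname{Lip}F)$. ∎

### C. Reformulation of End-of-Line by cancellations

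As $\xi$ in (3) moves from $0$ to $\pm2$, two adjacent branches meet and disappear. We now study the algebra of this operation.

*Terms* are built from the constants $0,1$, variables, and ternary symbols $m_1,m_2,\dots$. The index of a symbol is its *level*. A term is *graded* if levels strictly decrease along every path from its root. A *cancellation* of level $j$ is a replacement

$$C[m_j(A,A,A')]\to C[A']\qquad\text{or}\qquad C[m_j(A',A,A)]\to C[A'], \tag{6}$$

where the hole of the context $C$ may occur several times. We number the arguments of $m_j$ by $-1,0,1$. The *side* $\sigma$ is $-1$ in the first case and $1$ in the second, so that arguments $0$ and $\sigma$ cancel. We write $\Rightarrow$ for a sequence of cancellations. Cancellations preserve gradedness, and they remain cancellations under substitution and inside contexts.

Fix an End-of-Line instance. A *derivation* is a sequence of graded terms without variables in which each step is idle, a cancellation, a reversed cancellation, or *exceptional*. An exceptional step may make any change, but it must be tagged with an end of the graph.

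Let $U$ be graded with levels at most $d$, and let $w=(w_d,\dots,w_{j+1})$ have entries in $\{-1,0,1\}$. We write $U|w$ for the term obtained by replacing each $m_l$, $l>j$, by its argument number $w_l$. If $j=0$, we call $w$ *full*.

**Theorem 2.** *Let $d=\ell(3\ell+7)$. There is a derivation $U_0=0,U_1,\dots,U_T=1$ with levels at most $d$ for which $T$, in binary, and the following are computable in polynomial time from the instance, $t$ and $w$:*

*(i) the constant $U_t|w$, for full $w$;*

*(ii) the type of step $t$, which joins $U_t$ to $U_{t+1}$, and its tag if it is exceptional;*

*(iii) for a cancellation or its reverse, the level $j$, the side, and whether $C|(w_d,\dots,w_{j+1})$ is the hole.*

*Proof.* Write $a+b$ for $m_j(a,0,b)$ and $a-b$ for $m_j(a,b,0)$, with levels specified below. Each of $a+0$, $0+a$ and $a-0$ cancels to $a$, and $a-a$ cancels to $0$. No associative or commutative law is available.

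*Step 1: a term that ignores any single variable.* Give vertex $v$ the variable $a_{2v}$ for its outgoing edge and $a_{2v+1}$ for its incoming edge. Let $\bar a_i=a_i$ if that edge exists, and $\bar a_i=0$ otherwise. Put $\bar b_v=a_{2v}-a_{2v'+1}$ if there is an edge $v\to v'$, and $\bar b_v=0$ otherwise. Define
$$Z=\Big(\sum_{v\in V}(\bar a_{2v}-\bar a_{2v+1})\Big)-\Big(\sum_{v\in V}\bar b_v\Big).$$
The inner differences have level $1$. The sums are balanced binary trees on levels $2,\dots,\ell+1$, and the outer difference has level $\ell+2$.

If all variables except at most one are set to $0$, then $Z\Rightarrow0$. Indeed, both sums cancel to $0$, or both to $a_i-0$, or both to $0-a_i$.

If all variables are set to $1$, a derivation leads from $Z$ to $1$. The second sum cancels to $0$. In the first sum, vertex $0$ contributes $1$. We replace the summand of each end by $0$ in an exceptional step tagged with that end. All other summands cancel to $0$.

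*Step 2: a product.* For a dyadic interval $I$ of variable indices, let $Z_I$ be $Z$ with $1$ on $I$ and $0$ elsewhere. Put $M_I(a,b)=0$ if $|I|=1$. If $|I|=2^k>1$ and $I$ has halves $I',I''$, let $F(a,b)$ be $Z$ with $a$ on $I'$, $b$ on $I''$ and $0$ elsewhere. With $j=\ell+2+2k$, put
$$M_I(a,b)=m_j\Big(m_{j-1}\big(F(a,b),F(a,0),M_{I'}(a,b)\big),\ F(0,b),\ M_{I''}(a,b)\Big).$$
By induction and $F(0,0)\Rightarrow0$,
$$M_I(0,b)\Rightarrow m_j(F(0,b),F(0,b),0)\Rightarrow0,\qquad M_I(a,0)\Rightarrow m_j(0,0,0)\Rightarrow0.$$
Also, a derivation leads from $M_I(1,1)$ to $Z_I$. For $|I|=1$, reverse $Z_I\Rightarrow0$. Otherwise, use induction to replace $M_{I'}(1,1)$ by $F(1,0)$ and $M_{I''}(1,1)$ by $F(0,1)$, and cancel twice.

Let $ab$ denote $M_I(a,b)$ for the interval of all indices. Within levels $1,\dots,3\ell+4$, we have obtained

$$0b\Rightarrow0,\qquad a0\Rightarrow0,\qquad\text{and a derivation from }1\cdot1\text{ to }1. \tag{7}$$

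The same holds if all levels are shifted by a constant.

*Step 3: parity terms and reasoning by cases.* Define the pair of terms
$$\Pi(a,b,a',b')=(aa'+bb',\ ba'+ab').$$
For $\beta:V\to\{0,1\}$, put $(\mathsf E_{\{v\}},\mathsf O_{\{v\}})=(1,0)$ if $\beta(v)=0$, and $(0,1)$ otherwise. For a dyadic $I\subseteq V$ of size $2^k>1$, put
$$(\mathsf E_I,\mathsf O_I)=\Pi(\mathsf E_{I'},\mathsf O_{I'},\mathsf E_{I''},\mathsf O_{I''}),$$
where $\Pi$ uses the $k$-th block of $3\ell+5$ consecutive levels. These terms indicate even and odd parity of $\beta$ on $I$. One of them cancels to $0$, but we cannot afford to compute which. The following procedure avoids that computation.

Say that $\Phi(a,b)$ and $\Psi(a,b)$ *agree on the axes* if they cancel to a common term when $a=0$, and also when $b=0$. Suppose that these cancellations are given, and that $\Phi(\mathsf E_I,\mathsf O_I)$ and $\Psi(\mathsf E_I,\mathsf O_I)$ are graded with levels at most $j$. We join these two terms by a derivation with levels at most $j+2k$, where $|I|=2^k$.

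For $k=0$, one evaluation of $\beta$ shows which entry of the pair is $0$, and we use the given cancellations. For $k>0$ and a term $\Theta(a,b,a',b')$, put
$$\Delta\Theta=m_{j+1}\big(\Theta|_{b=0},\ \Theta|_{a=b=0},\ \Theta|_{a=0}\big).$$
The terms $\Theta$ and $\Delta\Theta$ agree on the axes of $(a,b)$, by one cancellation on each axis. Define $\Delta'$ in the same way with $(a',b')$ and $m_{j+2}$.

Take $\Theta=\Phi\circ\Pi$, and substitute the pairs of $I'$ and $I''$ for the variables. A recursive call for $I'$ joins $\Theta$ to $\Delta\Theta$. A call for $I''$ joins $\Delta\Theta$ to $\Delta'\Delta\Theta$. The levels are at most $j+2+2(k-1)$. Do the same for $\Psi\circ\Pi$.

The two resulting terms have the same top two levels, with nine subterms below them. In each subterm, at least one of $a,b$ and at least one of $a',b'$ has been set to $0$. Then one component of $\Pi$ has a zero factor in both of its products, and cancels to $0$ by (7). Since $\Phi$ and $\Psi$ agree on the axes, corresponding subterms cancel to a common term. This completes the procedure.

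*Step 4: double counting.* Suppose that $\beta$ is changed at one vertex $v$, which swaps the pair at $\{v\}$. We move this swap up to $V$. Let $I\ni v$ be a half of $J$, and let $\Gamma_J$ be $\mathsf E_V$ with the pair of $J$ replaced by variables.

If $I$ is the first half, swapping its pair swaps the components of $\Pi$, and there is nothing to derive. If $I$ is the second half, we must join
$$\Gamma_J(ab'+ba',\ bb'+aa')\quad\text{to}\quad\Gamma_J(ba'+ab',\ aa'+bb'),$$
where $(a,b)$ is the pair of the first half and $(a',b')=(\mathsf E_I,\mathsf O_I)$. By (7), these terms agree on the axes of $(a',b')$, so Step 3 joins them. Thus the new $\mathsf E_V$ is joined to the old $\mathsf O_V$. In the same way, the new $\mathsf O_V$ is joined to the old $\mathsf E_V$. The levels are at most $\ell(3\ell+5)+2\ell=d$.

Let $\beta_n(v)$ be the parity of the number of edges incident to $v$ whose tail is less than $n$. Passing from $\beta_n$ to $\beta_{n+1}$ changes two values or none. Hence a derivation joins the terms $\mathsf E_V$ for $\beta_0$ and $\beta_{2^\ell}$.

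Since $\beta_0=0$, evaluating the first of these terms from the leaves upward with (7) gives $1$. The function $\beta_{2^\ell}$ equals $1$ exactly at vertex $0$ and at the ends. Evaluate the second term in the same way, but on reaching an end $v$, use an exceptional step tagged with $v$ to complement that leaf. Now the pair of $I$ evaluates to $(0,1)$ if $0\in I$, and to $(1,0)$ otherwise. So the second term gives $0$. Concatenation yields a derivation from $0$ to $1$.

*Step 5: computability.* Split the range of $n$ by halving. The entire derivation is then produced by a recursion of polynomial depth. Each call consists of a bounded number of steps and further calls, possibly reversed, under a substitution, or in a context. Its choices use only neighbor queries and membership in intervals. In particular, all intermediate values in the evaluations of Steps 1 and 4 are known in this way. Pad with idle steps to a complete tree of constant degree. The digits of $t$ then lead to step $t$ through polynomially many calls.

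Each call on this path describes its terms and contexts by a bounded number of new definitions. These are substitutions among earlier definitions, the symbols $m_j$, and the standard terms above: partial sums of $Z$ with variables set on at most two intervals, $M_I$, $\mathsf E_I$, $\mathsf O_I$ and $\Gamma_J$. A full $w$ turns each term into one of its variables or a constant. For a standard term, we find the result by following one branch. For the other terms, we process the definitions in order. This proves (i) and (ii).

In (6), all symbols above a hole have level greater than $j$. So (iii) follows by extending $w$ arbitrarily to a full address and evaluating $C$. ∎

### D. Main result

We now draw the derivation in the $(s,c)$-plane, using one fold for each level. Add two idle steps at each end of the derivation, and note that $d$ is even. Let $L$ be a sufficiently large even absolute constant. Constants in $O(\cdot)$ below do not depend on $L$ or on the instance.

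#### 1) Drawings

For $j=d,\dots,0$, we define a union $\mathcal D_j$ of disjoint directed simple paths and cycles in the unit lattice. Each vertex has a label $(t,w)$, with $w$ of length $d-j$, and represents the term $U_t|w$. Each edge has one of two types.

- A *neutral* edge joins vertices that represent the same term.
- An *active* edge is horizontal, and neither endpoint is a corner. Its labels are $(t,w)$ and $(t+1,w)$, where step $t$ is exceptional or has level at most $j$.

The drawing $\mathcal D_d$ is the path from $(0,0)$ to $(T,0)$, with label $t$ at $(t,0)$. Its neutral edges are the idle steps.

To obtain $\mathcal D_{j-1}$ from $\mathcal D_j$, let $n(v)$ be the left unit normal at vertex $v$. At a corner, take the sum of the two left unit normals. Replace each edge $e=(v,v')$ by three *copies*, the segments
$$[\,Lv+q\,n(v),\ Lv'+q\,n(v')\,],\qquad q=-1,0,1.$$
They form disjoint parallel lattice curves. Reverse the direction of copy $0$. Let $(s_e,c_e)$ be the midpoint of $Le$, and call the nearest point of each copy its *center*. Vertices of copy $q$ up to and including the center inherit the label of $v$. The others inherit the label of $v'$. In both cases, append $q$ to $w$.

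If $e$ is active and its step is exceptional or has level less than $j$, the three edges at which the label changes are active.

If $e$ is active, its step has level $j$, and $C|w$ is the hole, call $e$ *folding*, and let $\sigma_e$ be the side of the step. Delete the centers of copies $0$ and $\sigma_e$ together with their incident edges. Join the loose ends by two vertical unit edges, at abscissae $s_e-1$ and $s_e+1$. The directions match because copy $0$ was reversed.

All remaining edges are neutral. For a folding edge this follows from (6): arguments $0$ and $\sigma_e$ agree on each side of the step, and argument $-\sigma_e$ is unchanged. For a step of level $j$ in which $C|w$ is not the hole, $U_t|w=U_{t+1}|w$. The other cases are immediate.

The drawings have two further properties. First, they are locally computable in polynomial time. The part of $\mathcal D_{j-1}$ within distance $3$ of a lattice point $v$ is determined, through Theorem 2, by the part of $\mathcal D_j$ within distance $3$ of a lattice point nearest to $v/L$. This takes one recursive call per level. Second, each vertex is within $L/2+1$ of the scaled vertex whose label it inherits. Hence a vertex $(s,c)$ of $\mathcal D_0$ with label $(t,w)$ satisfies

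$$|s/L^d-t|\le\tfrac12+O(1/L). \tag{8}$$

#### 2) One round of the program

Write $y=(y_1,y_2)=(s,c)$, and put
$$S=L^d(T+1),\qquad \eta=1/(LS),\qquad \tau=\eta/L,\qquad \bar c=\operatorname{sat}_{2S}(c).$$
The drawing $\mathcal D_0$ and the sets $L\mathcal D_j$, $j\geq 1$, lie in $[-S,S]^2$. For a given $j$, extend $n=(n_1,n_2)$ by zero to the rest of the lattice, and then bilinearly to the plane. Define
$$f(s,c)=\sum_{e\text{ folding}}2\sigma_e\,\chi(s-s_e)\,\chi\big((c-c_e)/10\big),$$
where $\chi$ is $1$ on $[-1,1]$, is $0$ outside $[-1.1,1.1]$, and is affine in between. Let $\operatorname{rd}$ equal $k$ on $[k-\frac14,k+\frac14]$ for each integer $k$, and be affine in between. Round $j$ is the following program.

1. Multiply $s$ and $c$ by $L$.
2. Do $x\mathrel{+}=\frac12(f(y)+\eta\bar c-\bar c)$, then a fold, then $x\mathrel{-}=\frac12(f(y)+\eta\bar c+\bar c)$. Divide $x$ by $\eta$.
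3. Do $c\mathrel{+}=2\operatorname{sat}_4(x)$ and $x\mathrel{-}=f(y)$.
4. For $i=1,2$, with $a(y)=n_i(y/L)$, do
$$x\mathrel{-}=a(y);\quad y_i\mathrel{+}=\tfrac14\operatorname{sat}_3(x)^2;\quad x\mathrel{+}=2a(y);\quad y_i\mathrel{-}=\tfrac14\operatorname{sat}_3(x)^2;\quad x\mathrel{-}=a(y).$$
5. Multiply $x$ by $\tau^3$. For $i=1,2$, do $x\mathrel{+}=\operatorname{rd}(y_i)-y_i$, then $y_i\mathrel{+}=\operatorname{sat}_1(x)$, and multiply $x$ by $\tau^3$.

Each addition is implemented by Lemma 2, with accuracy $\tau^3$ on $[-2S,2S]^2$. We take $\delta\le\tau^3$ so small that a $\delta$-run follows each group of twelve shears, and each rescaling, within $\tau^3$.

**Lemma 3.** *In a $\delta$-run, let round $j$ take $(x,y)$ to $(x',y')$.*

*(i) If $|x|\le\tau$ and $y$ is within $\tau$ of $\mathcal D_j$, then $|x'|\le\tau$ and $y'$ is within $\tau$ of $\mathcal D_{j-1}$.*

*(ii) For every $(x,y)$, we have $s'=Ls+O(1)$ and $|x'+\gamma x|\le\tau$, where $\gamma=\tau^9/\eta\in(0,1)$.*

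*Proof.* (i) After step 1, $y=Ly_0+O(L\tau)$ for some $y_0\in\mathcal D_j$. Let $f_0$ be the value of $f$ at this moment. The fold has
$$\xi=2x+f_0+\eta c+O(\tau^3)=f_0+O(1/L).$$
Thus $|\nu|=|q-\xi|<4$, and $c$ moves by less than $8$. Such a move does not change $f$, because $\chi((c-c_e)/10)$ is constant near $Le$ and the support of that summand is far from all other edges. Direct substitution now shows that the $x$-register holds $x-\eta\nu+O(\tau^3)$ before the division, and $-\nu+O(1/L)$ after it.

Step 3 restores $y=Ly_0+O(1/L)$ and leaves $-q+O(1/L)$ in the $x$-register. During step 4, $y$ moves by $O(1)$, so $a(y)$ changes by $O(1/L)$. Since $\frac14[(q+a)^2-(q-a)^2]=qa$, this step ends with

$$y=Ly_0+q\,n(y_0)+O(1/L). \tag{9}$$

We claim that this point is within $\frac14$ of $\mathcal D_{j-1}$. If $f_0=0$, then by (3), $q$ is within $O(1/L)$ of $-1$, $0$ or $1$. So (9) is near an undeleted part of a copy. If $f_0\ne0$, then $y_0$ lies on a folding edge $e$, the vector $n(y_0)$ is vertical, and the abscissa after step 1 satisfies $|s-s_e|<1.1$. If $q=-\sigma_e$, the point (9) is near the intact copy. Otherwise (3) gives $\sigma_e\xi\le1$, which forces $|s-s_e|>1$, and it also gives $-O(1/L)\le\sigma_eq\le1$. Then (9) is within $0.1+O(1/L)$ of one of the two new vertical edges. This proves the claim.

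Applying $\operatorname{rd}$ to both coordinates maps the $\frac14$-neighborhood of a lattice edge into that edge. Step 5 does this with error $O(\tau^3)$, and leaves $x'=O(\tau^3)$.

(ii) By the global bound in Lemma 2, each addition to $s$ is $O(1)$ and each addition to $x$ is $O(S)$. The fold preserves $s$ and replaces $x$ by $-x+O(1)$. Therefore $s'=Ls+O(1)$ and $x'+\gamma x=O(\tau^3S/\eta)=O(\tau/L^3)$. ∎

#### 3) Completeness

**Theorem 3.** *Computing an exact GOLNE of a game (1) that satisfies Assumption 1 is PPAD-complete.*

*Proof.* For membership, let $\mathcal P$ be the polytope of feasible profiles, and let the affine map $\mathcal F$ collect the players' gradients in their own inputs. By convexity, every $u\in\arg\min_{v\in\mathcal P}\mathcal F(u)'v$ is a GOLNE. For a nonempty rational polytope $\mathcal P$ and a rational affine $\mathcal F$, finding such a $u$ exactly is in PPAD. It is a single application of the linear-OPT-gate of [19].

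For hardness, fix an End-of-Line instance and its drawings. Let $g$ equal $2(U_t|w)-1$ at each vertex of $\mathcal D_0$ with label $(t,w)$. Extend it by zero to the lattice, and then bilinearly. Let $b$ be the piecewise affine function that is $-4$ on $(-\infty,\frac12]$, is $0$ on $[1,T-1]$, and is $4$ on $[T-\frac12,\infty)$, with linear interpolation. Let $\operatorname{clip}$ be the projection onto $[0,T]$. Consider the program
$$s\mathrel{+}=\operatorname{clip}(x);\quad x\mathrel{-}=\operatorname{clip}(s);\quad\text{rounds }d,\dots,1;\quad x\mathrel{+}=g(y);\quad x\mathrel{+}=b(s/L^d).$$
The addition of $g$ uses Lemma 2 as before. The other three new shears are explicit. Construct the game of Theorem 1. Any GOLNE gives a $\delta$-run with input $\theta=x_K$.

Suppose that $\theta<0$. The rounds start with $|s|\le\tau$ and $x\le\tau$. Since $d$ is even, Lemma 3(ii) shows that they end with $s/L^d<\frac12$ and $x\le(d+1)\tau<1$. Up to small errors, the last two additions contribute at most $2$ and exactly $-4$. So the run cannot finish with $x=0$. The case $\theta>T$ is symmetric.

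Hence $\theta\in[0,T]$. By Lemma 3(i), the rounds end with $|x|\le\tau$ and with $y$ within $\tau$ of an edge $e$ of $\mathcal D_0$. Suppose that $e$ is neutral. Then $g(y)=\pm1+O(\tau)$. By (8) and the idle steps at both ends, $b(s/L^d)$ is zero or has the same sign as $g(y)$. Again the run cannot finish with $x=0$.

So $e$ is active. No levels remain in $\mathcal D_0$, and therefore its step $t$ is exceptional. Lemma 3(ii) gives $s/L^d=\theta+O(1/L)$, and (8) gives $|x_K-t|<1$. By Theorem 2(ii), inspecting steps $\lfloor x_K\rfloor$ and $\lfloor x_K\rfloor+1$ produces an end of the graph in polynomial time. ∎

**Corollary 1.** *Solving the LCP of [1, Theorem 6] is PPAD-hard for two players, a scalar state, scalar inputs, and four inequalities per player and stage, under all the hypotheses of that theorem.*

*Proof.* Under Assumption 1, that theorem constructs an LCP and an affine map that sends each of its solutions to a GOLNE. For the games (1), both are computable in polynomial time. ∎

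**Remark 1.** The second player and the coupled constraint both play a role. With one player, (1) is a convex quadratic program. Without the coupled constraint, (2) makes $x_0$ a continuous function of $x_K$, and ordinary shooting with bisection applies.

**Remark 2.** Block B uses state weights of both signs. This is allowed in [1, Remark 7], which asks only for $Y^i_k>0$. The coefficients have polynomial bit length but may be exponentially large or small. Theorem 3 therefore makes no claim about nonnegative state weights, time-invariant data, or coarse approximation of well-scaled games.

## IV. Illustration

The geometry of one round can be seen in the sequence
$$U_0=0,\qquad U_1=m_1(0,1,1),\qquad U_2=m_1(0,0,1),\qquad U_3=1.$$
Step $0$ is a reversed cancellation with side $1$, step $1$ is exceptional, and step $2$ is a cancellation with side $-1$. The three copies of the initial path carry the following values.

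| Copy | $t=0$ | $t=1$ | $t=2$ | $t=3$ | Cut at |
|---|---|---|---|---|---|
| $1$ | 0 | 1 | 1 | 1 | step 0 |
| $0$ | 0 | 1 | 0 | 1 | steps 0 and 2 |
| $-1$ | 0 | 0 | 0 | 1 | step 2 |

After the loose ends are joined, the drawing consists of two hairpins of constant value and one S-shaped path. This path runs to the right on copy $-1$, returns on copy $0$, and runs to the right again on copy $1$. Of the five changes of value in the table, the cuts remove four. The remaining one lies at the exceptional step, and it gives the only zero of $g$ on the drawing. In the full construction, $d$ folds create up to $3^d$ such strands, and the value along a strand still changes only at exceptional steps.

## V. Conclusions

We showed that computing an exact GOLNE under the assumptions of [1] is PPAD-complete for two players with a scalar state, scalar inputs and time-varying data. Unless all of PPAD is solvable in polynomial time, no bound on the dimensions that admits two players can turn the characterization in [1] into a polynomial-time method. This note leaves open the scalar case with nonnegative state weights, and the scalar case with time-invariant data.
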